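\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,cite}
\usepackage[margin=27mm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vreg}{V_{\rm reg}}
\newcommand{\Vsq}{V_{\rm sq}}
\newcommand{\proofbox}{\hspace{\fill}{$\Box$}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof.}{\proofbox\medskip}

\begin{document}

\title{\bf Moving and Stationary Switching Times\\ in Infeasible Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace*{-12mm}

\begin{abstract}
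{\noindent\sf
We consider a controllable, time-invariant, single-input linear system of order $n\ge2$, to be steered between two given states in a given time under the constraint $|u|\le a$. Below a critical value of $a$ the task is infeasible, and the best approximation control is known to be bang--bang. We ask whether its switching times can stay in place while $a$ varies. We prove that some switching time does so, over an interval of bounds and for a set of end states of positive measure, if and only if the system consists of an undamped oscillator and possibly some of its odd harmonics, and the horizon is a whole number of half-periods. For every other system and almost all end states, each switching time has a nonzero derivative in $a$ outside a finite set of bounds. We also study the end states for which the best approximation control is a multiple of the critically feasible control. They always exist, and they form a null set unless the system is a single undamped oscillator over such a horizon. For a damped oscillator of large frequency $\nu$, with the decay rate and the horizon fixed, the switching times move by only $O(\nu^{-2})$. This accounts for a numerical observation of Burachik, Kaya and Moursi.
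}
\end{abstract}

\section{Introduction}

A control problem becomes infeasible when the actuator is too weak to carry out the required transfer in the available time. One may then look for an admissible control that is as close as possible to the controls which do carry it out. Burachik, Kaya and Moursi~\cite{BKM} developed this idea for linear systems, motivated by the theory of inconsistent convex feasibility problems (see~\cite{BauMou}). They minimize the $L^2$-distance between an affine set, given by the dynamics and the end states, and a box, given by the control bounds. Under a controllability assumption they prove that the minimizer in the box, the \emph{best approximation control}, is bang--bang, and that its switching function is the gap between the two sets. For the constraint $|u|\le a$ they also study the \emph{critical bound} $a_c$, the least $a$ for which the problem is feasible.

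Each pair of end states thus comes with a family of bang--bang controls $u_a$, $0<a<a_c$. The experiments in~\cite[Section~5]{BKM} give different impressions of this family. For the double integrator the switching time drifts from $1/\sqrt2$ to $2/3$ as $a$ decreases. For a damped oscillator the six switching times appear not to move at all. If that were exact, one could respond to a loss of actuator strength by keeping the switching schedule and lowering the amplitude, without solving any new problem. This suggests the question of the present paper: \emph{for which systems can a switching time of the best approximation control stay in place as the bound varies?}

The closest earlier work is that of Burachik, Caldwell, Kaya and Moursi~\cite{BCKM}. They reduce the infeasible double integrator problem to two algebraic equations, find the limit of the switching time as $a\to0$, and show that the switching time is the midpoint of the horizon when the two end velocities agree. Stability and differentiability of switching times with respect to parameters are known for general bang--bang problems under nondegeneracy conditions~\cite{Felgenhauer,KimMau}, but that theory does not decide when the derivatives vanish. Recent work on linear time-optimal control~\cite{QinWanYu,DalOvsMar} estimates the number of switchings. To our knowledge the question above has not been studied for a general class of systems.

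We answer it for all controllable, time-invariant, single-input systems of order $n\ge2$ with both end states specified. Call the system $\dot x=Ax+bu$ on $[0,T]$ \emph{resonant} if the eigenvalues of $A$ are simple and, for some $\omega>0$, are given by
\begin{equation}\label{resonant}
\pm i k_1\omega,\ \ldots,\ \pm i k_{n/2}\,\omega\,,\quad\mbox{with odd integers } 1=k_1<\cdots<k_{n/2}\quad\mbox{and}\quad \omega T\in\pi\Z\,.
\end{equation}
Our main result (Theorem~\ref{thm:main}) says that, for a system which is not resonant and for almost all end states, every switching time has a nonzero derivative in $a$ outside a finite set of bounds. A resonant system, in contrast, has an open set of end states for which all switching times are constant over an interval of bounds. Outside a null set of end states, a switching time is constant over an interval only when the control is a square wave of frequency $\omega$. No restriction is placed on the length of the horizon or on the number of switchings.

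We then ask when $u_a$ is a multiple of the critically feasible control. This happens for at least $n$ lines of boundary data. It happens for all data if the system is resonant and $n=2$, and for a null set of data in every other case (Theorem~\ref{thm:rigid}). For $n=2$ and all remaining data the switching times are strictly monotone in $a$, although for a fast oscillator they move very little (Theorem~\ref{thm:planar}). In the damped oscillator example of~\cite{BKM} they move by about $1.2\times10^{-3}$.

Our starting point is that the gap functions form the solution path of a regularization problem with a one-homogeneous penalty. General properties of such paths are studied by Bungert and Burger~\cite{BunBur}, and the fact that nonlinear eigenvectors of the penalty give straight paths is known from Benning and Burger~\cite{BenBur}. The new step is Lemma~\ref{lem:key}, which derives~\eqref{resonant} from the stationarity of a single switching time. The difficulty is that there may be many more switching times than states, so that they cannot be varied independently. We first use time invariance to show that all switching functions must be periodic or antiperiodic, and then continue an identity between their zeros until one of the zeros degenerates.

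Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:path} computes the velocity of a switching time. The main result is proved in Section~\ref{sec:stationary}. Section~\ref{sec:critical} compares the best approximation control with the critically feasible one. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Fix $n\ge2$, $T>0$, $A\in\R^{n\times n}$ and $b\in\R^n$, and assume throughout that
\begin{equation}\label{Kalman}
\rank\,[\,b\ |\ Ab\ |\ \cdots\ |\ A^{n-1}b\,]=n\,.
\end{equation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm of $L^2(0,T)$. Given $x_0,x_f\in\R^n$ and $a>0$, the two constraint sets of~\cite{BKM} are
\begin{align*}
\cA&:=\{u\in L^2(0,T)\ |\ \mbox{the solution of } \dot x=Ax+bu,\ x(0)=x_0,\mbox{ has } x(T)=x_f\}\,,\\
\cB_a&:=\{u\in L^2(0,T)\ |\ |u(t)|\le a\mbox{ for a.e. } t\}\,.
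\end{align*}
The best approximation problem is
\[
\mbox{(P$_a$)}\qquad \min_{u_\cA\in\cA,\ u_\cB\in\cB_a}\ \tfrac12\,\|u_\cA-u_\cB\|^2 .
\]
At a solution, $u_\cB$ is a best approximation control and $u_\cA-u_\cB$ is the \emph{gap function}.

\medskip\noindent
{\bf The Space of Switching Functions.}\ \ Let
\[
V:=\{t\mapsto\lambda^\top e^{-At}b\ |\ \lambda\in\R^n\}\,.
\]
By~\eqref{Kalman}, $\dim V=n$. We regard the elements of $V$ as analytic functions on all of $\R$, and equip $V$ with the inner product of $L^2(0,T)$. A nonzero element has finitely many zeros in each bounded interval. Let $P$ be the orthogonal projector of $L^2(0,T)$ onto $V$. Since $u\in\cA$ means that $\int_0^Te^{-At}b\,u(t)\,dt=e^{-AT}x_f-x_0$, there is a unique $f\in V$ such that
\[
\cA=\{u\ |\ Pu=f\}\,.
\]
We call $f$ the \emph{datum}; it is the unconstrained minimum-energy control. It is the image of $e^{-AT}x_f-x_0$ under a linear isomorphism. Hence a statement about almost all $f$, or about an open set of $f$, is equivalent to the same statement about $(x_0,x_f)$.

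Let $D:V\to V$ be differentiation, $Dw=w'$, so that $e^{hD}w=w(\cdot+h)$. The operator $D$ is similar to $-A^\top$. Its adjoint in $V$ is denoted by $D^*$, and $S:=D+D^*$ satisfies
\begin{equation}\label{S}
\ip{Sw}{z}=w(T)z(T)-w(0)z(0)\,,\qquad w,z\in V.
\end{equation}
For $t\in\R$ define $K_t\in V$ by $\ip{K_t}{w}=w(t)$ for all $w\in V$, and put $K(s,t):=\ip{K_s}{K_t}$. Then $K_t=e^{tD^*}K_0$. We write $\dot K_t,\ddot K_t,\ldots,K_t^{(k)}$ for the derivatives of $t\mapsto K_t$.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] For every $t\in\R$ the vectors $K_t,\dot K_t,\ldots,K_t^{(n-1)}$ form a basis of $V$.
\item[(b)] The set $G:=\{h\in\R\ |\ e^{hD}\mbox{ is a multiple of } I\}$ is a discrete subgroup of $\R$. If $K_s=cK_t$, then $e^{(s-t)D}=cI$.
\item[(c)] If $K_T=\pm K_0$, then $e^{TD}=\pm I$, $S=0$, and the eigenvalues of $D$ are simple and lie on the imaginary axis.
\end{enumerate}
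\end{lemma}
\begin{proof}
(a) The $k$th derivative of $\lambda^\top e^{-At}b$ is $(-1)^k\lambda^\top e^{-At}A^kb$. If it vanishes at $t$ for $k=0,\ldots,n-1$, then $\lambda=0$ by~\eqref{Kalman}.

(b) The set $G$ is a closed subgroup. If $G=\R$, then $D$ is a multiple of $I$ and $\dot K_t$ is a multiple of $K_t$, contrary to (a). If $K_s=cK_t$, then $w(s)=cw(t)$ for all $w\in V$. Applying this to all translates of $w$ gives $e^{(s-t)D}w=cw$.

(c) The first two claims follow from (b) and~\eqref{S}. Thus $D$ is skew-adjoint, so it is diagonalizable over $\mathbb{C}$ with spectrum on the imaginary axis. Each eigenspace of $D$ is spanned by one exponential function, so the eigenvalues are simple.
\end{proof}

\section{Dependence of the Best Approximation Solution on the Bound}\label{sec:path}

\subsection{An equation for the gap function}

For $v\in V\setminus\{0\}$ define
\[
\xi(v):=P(\sgn v)=\int_0^T\sgn v(t)\,K_t\,dt\ \in V .
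\]
By dominated convergence, $\xi$ is continuous on $V\setminus\{0\}$ and is the gradient there of $v\mapsto\|v\|_{L^1}$. Note that $\xi(cv)=\xi(v)$ for $c>0$, and that $\ip{\xi(v)}{v}=\|v\|_{L^1}>0$.

The bang--bang assertions in the next lemma are those of~\cite[Theorems~3 and~4]{BKM}. We include a short proof of the form we need.

\begin{lemma}\label{lem:gap}
Let $f\ne0$. There is a least $a_c>0$ with $\cA\cap\cB_{a_c}\neq\emptyset$. For $0<a<a_c$, Problem~{\rm(P$_a$)} has a unique solution, with gap function $v_a\in V\setminus\{0\}$ and best approximation control $u_a=a\sgn v_a$. For $a>0$ and $v\in V\setminus\{0\}$,
\begin{equation}\label{gap}
v+a\,\xi(v)=f\quad\Longleftrightarrow\quad a<a_c\ \mbox{ and }\ v=v_a\,.
\end{equation}
The map $a\mapsto v_a$ is continuous, $v_a\to f$ as $a\downarrow0$, and $v_a\to0$ as $a\uparrow a_c$. The set $\cA\cap\cB_{a_c}$ consists of one bang--bang control $u_c$, and $u_a\to u_c$ in $L^2$ as $a\uparrow a_c$.
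\end{lemma}
\begin{proof}
The set $Q:=P\cB_1$ is a compact convex neighbourhood of $0$ in $V$, and $\cA\cap\cB_a\ne\emptyset$ exactly when $f\in aQ$. This gives $a_c$. The point of $\cA$ nearest to $u$ is $u+f-Pu$. Hence $u\in\cB_a$ is a best approximation control if and only if $Pu$ is the point of $aQ$ nearest to $f$. Consequently $v_a=f-a\,\Pi(f/a)$, where $\Pi$ is the metric projection onto $Q$, and this formula gives the continuity and the two limits of $v_a$. With $v:=f-Pu$, the nearest-point condition reads $\ip{v}{u}\ge\ip{v}{\tilde u}$ for all $\tilde u\in\cB_a$. For $v\neq0$ it is equivalent to $u=a\sgn v$. This proves uniqueness and~\eqref{gap}.

Suppose that $v_a/\|v_a\|\to p$ along a sequence $a\uparrow a_c$. Along this sequence $u_a\to a_c\sgn p$, and~\eqref{gap} gives $f=a_c\,\xi(p)$. Every $u\in\cA\cap\cB_{a_c}$ satisfies $\ip{u}{p}=\ip{f}{p}=a_c\|p\|_{L^1}$, so $u=a_c\sgn p$. The last assertion follows by compactness of the unit sphere of $V$.
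\end{proof}

\subsection{The velocity of a switching time}

The \emph{switching times} of $u_a$ are the points of $(0,T)$ at which $v_a$ changes sign. Call $v\in V$ \emph{regular} if $v(0)v(T)\ne0$ and all zeros of $v$ in $(0,T)$ are simple. The set $\Vreg$ of regular functions is open. It is also dense, because its complement is covered by two hyperplanes and by the image of the $(n-1)$-dimensional set $[0,T]\times\{w\in V\ |\ w(0)=w'(0)=0\}$ under the smooth map $(t,w)\mapsto e^{-tD}w$.

On an open ball $\Omega\subset\Vreg$ the zeros of $v$ in $(0,T)$ are analytic functions $t_1(v),\ldots,t_N(v)$, which we may label in any order. Their differentials are
\begin{equation}\label{dt}
dt_j(v)[w]=-\frac{w(t_j)}{v'(t_j)}\,.
\end{equation}
The signs $\eps_j:=\sgn v'(t_j)$, $\delta_0:=\sgn v(0)$ and $\delta_T:=\sgn v(T)$ are constant on $\Omega$, and so is
\[
\ell:=\delta_TK_T-\delta_0K_0\ \in V.
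\]

\begin{lemma}\label{lem:H}
The map $\xi$ is analytic on $\Vreg$. Its derivative is the self-adjoint positive semidefinite operator $H=H(v)$ given by
\begin{equation}\label{H}
Hw=2\sum_{j=1}^N\frac{w(t_j)}{|v'(t_j)|}\,K_{t_j}\,,
\end{equation}
and
\begin{equation}\label{parts}
\ell-D^*\xi(v)=2\sum_{j=1}^N\eps_jK_{t_j}=HDv\,.
\end{equation}
Near any bound $a$ for which $v_a$ is regular, the switching times of $u_a$ are analytic in $a$, and
\begin{equation}\label{velocity}
\frac{dt_j}{da}=\frac{\psi_j(v_a,a)}{v_a'(t_j)}\,,\qquad\mbox{where}\quad \psi_j(v,a):=\ip{(I+aH(v))^{-1}\xi(v)}{K_{t_j(v)}}\,.
\end{equation}
\end{lemma}
\begin{proof}
The function $\sgn v$ jumps by $2\eps_j$ at $t_j$. Thus $\xi(v)$ is an analytic function of $(t_1,\ldots,t_N)$ with partial derivatives $-2\eps_jK_{t_j}$, and~\eqref{H} follows from~\eqref{dt}. For $w\in V$,
\[
\ip{D^*\xi(v)}{w}=\int_0^Tw'\sgn v\,dt=\delta_Tw(T)-\delta_0w(0)-2\sum_{j}\eps_jw(t_j)\,.
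\]
This is the first equality in~\eqref{parts}. The second is~\eqref{H} with $w=v'$. Since $I+aH$ is invertible, the implicit function theorem applies to~\eqref{gap}. It shows that $v_a$ is analytic in $a$, with $dv_a/da=-(I+aH)^{-1}\xi(v_a)$. Now~\eqref{dt} gives~\eqref{velocity}.
\end{proof}

\section{Stationary Switching Times}\label{sec:stationary}

\subsection{Square waves in resonant systems}\label{sec:square}

Suppose that the system is resonant, as in~\eqref{resonant}. Then the functions $\cos k_l\omega t$ and $\sin k_l\omega t$ form an orthogonal basis of $V$, and every $v\in V$ satisfies $v(t+\pi/\omega)=-v(t)$. Let $\Vsq$ be the set of regular $v$ with exactly one zero in $(0,\pi/\omega)$, or equivalently with $N=\omega T/\pi$. It contains $\cos\omega t$, and it is both open and closed in $\Vreg$. For $v\in\Vsq$ we have $\sgn v=\sgn\sin\omega(t-s)$ for some $s\in\R$, and the Fourier series of the square wave gives
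\begin{equation}\label{square}
\xi(v)(t)=\frac4\pi\sum_{l=1}^{n/2}\frac{\sin k_l\omega(t-s)}{k_l}\,.
\end{equation}
This function vanishes at every zero of $v$. Hence $H\xi(v)=0$, and
\begin{equation}\label{psi0}
\psi_j(v,a)=\xi(v)(t_j)=0\qquad\mbox{for all } v\in\Vsq,\ a>0,\ j=1,\ldots,N.
\end{equation}
If the system is not resonant, we put $\Vsq:=\emptyset$.

\subsection{Stationarity implies resonance}

The next lemma is a converse of~\eqref{psi0}. Its hypothesis concerns only one zero, which need not be the first one in time.

\begin{lemma}\label{lem:key}
Let $\Omega\subset\Vreg$ be an open ball on which $N\ge1$, and suppose that
\begin{equation}\label{hyp}
\ip{\xi(v)}{K_{t_1(v)}}=0\qquad\mbox{for all } v\in\Omega\,.
\end{equation}
Then the system is resonant and $\Omega\subset\Vsq$.
\end{lemma}
\begin{proof}
By~\eqref{dt}, the image under $t_1$ of any open ball in $\Omega$ is an open interval. We distinguish two cases.

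\medskip\noindent
{\bf Case (I): for all $v\in\Omega$ and all $j$, the vector $K_{t_j}$ is a multiple of $K_{t_1}$.}\ \
Write $K_{t_j}=c_jK_{t_1}$. By Lemma~\ref{lem:V}(b), $e^{(t_j-t_1)D}=c_jI$ and $t_j-t_1\in G$. As $G$ is discrete, $t_j-t_1$ and $c_j$ are constant on $\Omega$. Hence $\xi(v)=\eta(r)$, where $r:=t_1(v)$ and $\eta$ is an analytic map from the interval $J:=t_1(\Omega)$ into $V$. From $v'(t_j)=c_jv'(t_1)$ we get $\eps_jc_j=\eps_1|c_j|$, so
\begin{equation}\label{eta}
\dot\eta(r)=-2\sum_j\eps_jK_{t_j}=mK_r\,,\qquad m:=-2\eps_1\sum_j|c_j|\neq0\,.
\end{equation}
Thus $\ip{\eta}{\dot\eta}=0$ by~\eqref{hyp}, while $\dot\eta=D^*\eta-\ell$ by~\eqref{parts}. Put $\tilde\ell:=\delta_TK_T+\delta_0K_0$. By~\eqref{S}, $\ip{S\eta}{\eta}=\ip{\ell}{\eta}\ip{\tilde\ell}{\eta}$. Therefore
\[
0=2\ip{\eta}{\dot\eta}=\ip{S\eta}{\eta}-2\ip{\ell}{\eta}=\ip{\ell}{\eta}\,\big(\ip{\tilde\ell}{\eta}-2\big)\qquad\mbox{on } J.
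\]
One of the two analytic factors vanishes identically. If $\ip{\tilde\ell}{\eta}\equiv2$, then differentiation and~\eqref{eta} give $\tilde\ell(r)=0$ for $r\in J$. So $\tilde\ell=0$, which contradicts $\ip{\tilde\ell}{\eta}=2$. Hence $\ip{\ell}{\eta}\equiv0$, and the same differentiation gives $\ell=0$.

Lemma~\ref{lem:V}(c) now applies. In particular $T\in G$, so $G=\tau\Z$ for some $\tau>0$, and the orthogonal operator $e^{\tau D}$ equals $\pm I$. Let $v\in\Omega$. Its zero set is $\tau$-periodic and avoids $\tau\Z$, and all its zeros in $(0,T)$ are congruent modulo $\tau$. So $v$ has exactly one zero in $(0,\tau)$, and this zero is simple. It follows that $v(0)v(\tau)<0$, whence $e^{\tau D}=-I$. With $\omega:=\pi/\tau$, the eigenvalues of $D$ are therefore odd multiples of $i\omega$. They are simple, and $\omega T\in\pi\Z$.

Finally, as in the classical Sturm--Hurwitz argument, $v(t)\sin\omega(t-t_1)$ does not change sign. So $v$ is not orthogonal to $\sin\omega(t-t_1)$, and $\pm i\omega$ must be among the eigenvalues. Thus the system is resonant and $v\in\Vsq$.

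\medskip\noindent
{\bf Case (II): for some $v\in\Omega$ and some $j$, the vectors $K_{t_1}$ and $K_{t_j}$ are independent.}\ \
We show that this case is impossible. After relabelling and shrinking $\Omega$, we may assume that $K_{t_1}$ and $K_{t_2}$ are independent throughout $\Omega$. Since $v\ne0$ is orthogonal to both, $n\ge3$. For $r\in t_1(\Omega)$ the set
\[
\Omega_r:=\{v\in\Omega\ |\ t_1(v)=r\}
\]
is nonempty and open in the hyperplane $K_r^\perp$. By~\eqref{dt} the restriction of $t_2$ to $\Omega_r$ has nonzero differential, so $t_2(\Omega_r)$ contains an open interval.

Differentiating~\eqref{hyp} in a direction $w$ gives $\ip{Hw}{K_{t_1}}=(D\xi(v))(t_1)\,w(t_1)/v'(t_1)$. As $H$ is self-adjoint, this says that
\begin{equation}\label{eigen}
HK_{t_1}=\frac{(D\xi(v))(t_1)}{v'(t_1)}\,K_{t_1}\,.
\end{equation}

\noindent
{\em Step 1: $\ell=0$.}\ \ Take the inner product of~\eqref{parts} with $K_{t_1}$. By~\eqref{eigen}, $\ip{HDv}{K_{t_1}}=(D\xi(v))(t_1)$, and so
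\begin{equation}\label{Sxi}
\ip{\xi(v)}{SK_{t_1}}=\ell(t_1)\qquad\mbox{for all } v\in\Omega\,.
\end{equation}
Fix $r\in t_1(\Omega)$ and let $q$ be the orthogonal projection of $SK_r$ onto $K_r^\perp$. By~\eqref{hyp} and~\eqref{Sxi}, $\ip{\xi(v)}{q}=\ell(r)$ for all $v\in\Omega_r$. Differentiating in the direction $q\in K_r^\perp$ gives
\[
0=\ip{Hq}{q}=2\sum_j\frac{q(t_j)^2}{|v'(t_j)|}\qquad\mbox{for all } v\in\Omega_r\,.
\]
Hence $q$ vanishes on $t_2(\Omega_r)$, and so $q=0$. We have shown that $K_r$ is an eigenvector of $S$ for every $r$ in an interval. One of the finitely many eigenspaces of $S$ then contains $K_r$ for uncountably many $r$. A function orthogonal to that eigenspace has uncountably many zeros, so the eigenspace is $V$ and $S=cI$. Some $w\ne0$ in $V$ has $w(T)=w(0)$, so $c=0$ by~\eqref{S}. Now~\eqref{Sxi} shows that $\ell$ vanishes on an interval, and $\ell=0$.

By Lemma~\ref{lem:V}(c), $e^{TD}=\pm I$, $D^*=-D$, and the eigenvalues of $D$ are simple and lie on the imaginary axis.

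\medskip\noindent
{\em Step 2: $n\ne3$.}\ \ If $n=3$, then $V$ is spanned by $1$, $\cos\nu t$ and $\sin\nu t$, where $\nu>0$ and $\nu T\in2\pi\Z$. Each $v\in\Omega$ has the form $\rho\,(\cos\nu(t-s)-\cos\beta)$ with $\rho>0$ and $0<\beta<\pi$, and then
\[
\xi(v)(t)=\frac{2\beta}{\pi}-1+\frac4\pi\sin\beta\,\cos\nu(t-s)\,.
\]
At a zero of $v$ this equals $\frac2\pi(\beta+\sin2\beta)-1$. That expression does not vanish on any interval of values of $\beta$, contrary to~\eqref{hyp}. So $n\ge4$.

\medskip\noindent
{\em Step 3: an identity between the zeros.}\ \ Since $e^{tD^*}$ is orthogonal, $\kappa:=K(t,t)$ does not depend on $t$. Hence $|K(s,t)|\le\kappa$ and $\ip{K_t}{\dot K_t}=0$. By~\eqref{parts} and Step~1, $D\xi(v)=2\sum_j\eps_jK_{t_j}$. The inner product of~\eqref{eigen} with $K_{t_1}$ therefore gives
\begin{equation}\label{identity}
\sum_{j=1}^N\frac{K(t_j,t_1)^2}{\eps_j\,v'(t_j)}=\frac{\kappa}{v'(t_1)}\sum_{j=1}^N\eps_j\,K(t_j,t_1)\qquad\mbox{for all } v\in\Omega\,.
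\end{equation}
All terms on the left are nonnegative. We shall continue~\eqref{identity} along a segment on which the right-hand side stays bounded and the term with $j=2$ does not.

\medskip\noindent
{\em Step 4: choice of the segment.}\ \ Fix $r\in t_1(\Omega)$ and let $Z:=\{s\in\R\ |\ K(s,r)=0\}$. This is the zero set of $K_r\ne0$, so it is countable. For $s\in Z$ the vectors $K_r,K_s,\dot K_s$ are independent. Indeed, $K_s$ is orthogonal to the other two, so dependence would mean that $\dot K_s=cK_r$ for some $c$. Then $w'(s)=cw(r)$ for all $w$ in the complexification of $V$. Taking $w=e^{i\nu t}$ shows that every eigenvalue $i\nu$ of $D$ has $|\nu|=|c|$, which is impossible for four or more distinct eigenvalues.

Choose $h\in t_2(\Omega_r)$ such that
\begin{enumerate}
\item[(i)] $K(h,r)\neq0$;
\item[(ii)] $K_r,\dot K_r,K_h,\dot K_h$ are independent;
\item[(iii)] $K_r,K_s,\dot K_s,K_h$ are independent for every $s\in Z$.
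\end{enumerate}
This is possible because each condition excludes only countably many $h$. For (i) this has been noted. For (ii), the exterior product of the four vectors is analytic in $h$ and equals
\[
\tfrac1{12}(h-r)^4\,K_r\wedge\dot K_r\wedge\ddot K_r\wedge K_r^{(3)}+O(|h-r|^5)\,,
\]
so it is not identically zero, by Lemma~\ref{lem:V}(a). For (iii) and a given $s$, take $w\ne0$ orthogonal to $K_r,K_s,\dot K_s$; it suffices that $w(h)\ne0$.

Let $U:=\{w\in V\ |\ w(r)=w(h)=0\}$. By (ii) there is $z\in U$ with $z'(r)=\eps_1$ and $z'(h)=0$. By (iii), for each $s\in Z$ the subspace
\[
E_s:=\{w\in U\ |\ w(s)=w'(s)=0\}
\]
has codimension two in $U$, so $E_s+\R z$ is a proper subspace of $U$. The set of $v\in\Omega$ with $t_1(v)=r$ and $t_2(v)=h$ is nonempty and open in $U$. Choose such a $v$ outside the countably many subspaces $E_s+\R z$, and put
\[
w_\theta:=(1-\theta)\,v+\theta z\,,\qquad 0\le\theta<1\,.
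\]
For all these $\theta$, and with $d:=\min\{1,|v'(r)|\}>0$, we have
\begin{equation}\label{segment}
w_\theta\in U\setminus\bigcup_{s\in Z}E_s\,,\qquad \eps_1w_\theta'(r)\ge d\,,\qquad w_\theta'(h)=(1-\theta)\,v'(h)\,.
\end{equation}

\noindent
{\em Step 5: continuation.}\ \ For small $\theta$ put $s_j(\theta):=t_j(w_\theta)$. Let $[0,\theta^*)$, with $0<\theta^*\le1$, be the largest subinterval of $[0,1)$ of this form to which all the $s_j$ extend analytically as simple real zeros of $w_\theta$. We allow them to leave $(0,T)$, and we ignore any other zeros that $w_\theta$ may acquire. On $[0,\theta^*)$ the sign of $w_\theta'(s_j)$ remains $\eps_j$. By analyticity, $s_1\equiv r$, $s_2\equiv h$, and~\eqref{identity} holds with $w_\theta$ and $s_j(\theta)$ in place of $v$ and $t_j$. With $C:=N\kappa^2/d$ it follows that
\begin{equation}\label{bound}
K(s_j(\theta),r)^2\le C\,|w_\theta'(s_j(\theta))|\,,\qquad 0\le\theta<\theta^*,\quad j=1,\ldots,N.
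\end{equation}

The functions $s_j$ are bounded. To see this, note that $r\pm T$ are zeros of every $w_\theta$, because $e^{TD}=\pm I$. If $s_j$ reached one of them, it would be constant, by the uniqueness part of the implicit function theorem and by analyticity. As $|s_j(0)-r|<T$, we get $|s_j(\theta)-r|<T$ throughout.

Suppose that $\theta^*<1$. The cluster set of $s_j(\theta)$ as $\theta\uparrow\theta^*$ is connected and consists of zeros of $w_{\theta^*}\neq0$, so it is a single point $s$. If $w_{\theta^*}'(s)=0$, then~\eqref{bound} gives $s\in Z$. Thus $w_{\theta^*}\in E_s$, contrary to~\eqref{segment}. So every $s_j$ tends to a simple zero of $w_{\theta^*}$, and the implicit function theorem extends all of them beyond $\theta^*$. This contradicts maximality, and hence $\theta^*=1$.

Now~\eqref{bound} with $j=2$ reads $K(h,r)^2\le C(1-\theta)|v'(h)|$ for all $\theta<1$. This contradicts (i), so Case~(II) does not occur.
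\end{proof}

\subsection{Motion of the switching times for almost all data}

To obtain finiteness statements we use the structure $\R_{\rm an}$. Its \emph{definable} sets are those described by first-order formulas in polynomials and in restrictions of analytic functions to compact boxes. A map is definable if its graph is. This structure is o-minimal, which has the following consequences; see~\cite{DriMil} and~\cite[Chapters~3--4]{Dries}.
\begin{enumerate}
\item[(O1)] A definable subset of $\R^k$ has empty interior if and only if its dimension is less than $k$. Its closure is then nowhere dense and has Lebesgue measure zero.
\item[(O2)] If $\Phi:X\to\R^k$ is definable, then the points with infinite fibre form a definable set of dimension at most $\dim X-1$, and the finite fibres have bounded cardinality.
\end{enumerate}
The map $(v,t)\mapsto v(t)$ is definable on $V\times[0,T]$. By (O2), the number of zeros in $[0,T]$ of a nonzero $v\in V$ is bounded, and the ordered zeros are definable functions of $v$. Now $\xi(v)$ is a signed sum of increments of the analytic map $t\mapsto\int_0^tK_s\,ds$ over the intervals into which these zeros divide $[0,T]$. Hence $\xi$ is definable, and so are $\Vreg$, $\Vsq$, $H$ and the functions $\psi_j$.

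\begin{theorem}[Motion of the Switching Times]\label{thm:main}
Let $n\ge2$ and assume~\eqref{Kalman}. There is a closed, nowhere dense set $\cE\subset V$ of measure zero with the following property. For every datum $f\notin\cE$, finitely many points divide $(0,a_c)$ into open intervals, on each of which the number of switching times of $u_a$ is constant (possibly zero), the switching times are analytic in $a$, and one of the following holds.
\begin{enumerate}
\item[(a)] Every switching time satisfies $dt_j/da\ne0$ throughout the interval.
\item[(b)] The system is resonant, and $u_a(t)=a\sgn\sin\omega(t-s)$ with $s$ independent of $a$.
\end{enumerate}
Conversely, if the system is resonant, then for every $f$ in the nonempty open set $\Vsq$ alternative~(b) holds for all sufficiently small $a>0$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be the set of pairs $(v,a)\in(V\setminus\{0\})\times(0,\infty)$ such that either $v\notin\Vreg$, or $v\in\Vreg\setminus\Vsq$ and $\psi_j(v,a)=0$ for some $j$. This set is definable.

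We claim that $\Sigma$ has empty interior. Otherwise, as $\Vreg$ is open and dense, $\Sigma$ contains a product $\Omega\times J$, where $\Omega\subset\Vreg\setminus\Vsq$ is an open ball on which $N\ge1$ and $J$ is an open interval. The functions $\psi_j$ are analytic on $\Omega\times(0,\infty)$ and their product vanishes on $\Omega\times J$. So one of them, say $\psi_1$, vanishes on $\Omega\times(0,\infty)$. Letting $a\downarrow0$ gives~\eqref{hyp}, and Lemma~\ref{lem:key} yields $\Omega\subset\Vsq$, a contradiction.

By (O1), $\dim\Sigma\le n$. Apply (O2) to the map $\Phi:\Sigma\to V$, $\Phi(v,a):=v+a\,\xi(v)$. The points with infinite fibre form a definable set of dimension at most $n-1$. Let $\cE$ be its closure together with $0$. By (O1), $\cE$ is nowhere dense and has measure zero.

Let $f\notin\cE$. By~\eqref{gap}, only finitely many $a\in(0,a_c)$ have $(v_a,a)\in\Sigma$. On each of the remaining open intervals $v_a$ is regular, so the number of switching times is constant and Lemma~\ref{lem:H} applies. Since $\Vsq$ is open and closed in $\Vreg$, either $v_a\notin\Vsq$ throughout the interval or $v_a\in\Vsq$ throughout. In the first case~\eqref{velocity} and the definition of $\Sigma$ give (a). In the second case~\eqref{velocity} and~\eqref{psi0} give (b).

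For the converse, let $f\in\Vsq$. Since $v_a\to f$ as $a\downarrow0$, we have $v_a\in\Vsq$ for small $a$, and (b) follows in the same way.
\end{proof}

Under alternative (a) each switching time is strictly monotone, so it takes a given value at most once on the interval. This gives the answer to the question posed in the Introduction.

\begin{corollary}[Characterization of Resonance]\label{cor:resonance}
Let $n\ge2$ and assume~\eqref{Kalman}. Consider the set of data $f\ne0$ for which some fixed instant is a switching time of $u_a$ for all $a$ in some nonempty open subinterval of $(0,a_c)$. If the system is resonant, this set has nonempty interior. Otherwise it is nowhere dense and has measure zero.
\end{corollary}

\begin{remark}\rm
If $n$ is odd, or if $A$ has a real eigenvalue, a repeated eigenvalue or an eigenvalue off the imaginary axis, then the system is not resonant for any $T$. This covers the three example systems of~\cite{BKM}. Exceptional data must nevertheless be allowed in Theorem~\ref{thm:main}, as Section~\ref{sec:DI} shows.
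\proofbox
\end{remark}

\section{Comparison with the Critically Feasible Control}\label{sec:critical}

\subsection{Rigid data}

Clipping the critically feasible control $u_c$ to $[-a,a]$ produces $(a/a_c)\,u_c$. We call a datum $f\ne0$ \emph{rigid} if this is the best approximation control for every $a\in(0,a_c)$. Condition (iii) below says that $f$ is a nonlinear eigenvector of the $L^1$-norm on $V$, and the implication from (iii) to (i) is an instance of the known behaviour of such vectors~\cite{BenBur,BunBur}.

\begin{theorem}[Rigid Data]\label{thm:rigid}
Let $n\ge2$ and assume~\eqref{Kalman}.
\begin{enumerate}
\item[(a)] For $f\ne0$ the following are equivalent: {\rm(i)} $f$ is rigid; {\rm(ii)} $u_a=(a/a_c)\,u_c$ for one $a\in(0,a_c)$; {\rm(iii)} $\xi(f)$ is a multiple of $f$.
\item[(b)] There are at least $n$ distinct lines through $0$ in $V$ whose nonzero points are rigid.
\item[(c)] If $n=2$ and the system is resonant, then every nonzero datum is rigid. In all other cases the rigid data form a nowhere dense set of measure zero.
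\end{enumerate}
\end{theorem}
\begin{proof}
(a) Clearly (i) implies (ii). If (ii) holds, then applying $P$ gives $\xi(v_a)=f/a_c$. By~\eqref{gap}, $v_a=(1-a/a_c)f$, so $\xi(f)=\xi(v_a)=f/a_c$. Next suppose that $\xi(f)=cf$. Then $c>0$, and for $a<1/c$ the function $(1-ac)f$ solves the equation in~\eqref{gap}. Moreover $c^{-1}\sgn f\in\cA\cap\cB_{1/c}$. Hence $a_c=1/c$, $u_c=a_c\sgn f$ and $u_a=a\sgn f$, which is (i).

(b) By (iii), the rigid data of norm one are the critical points of $v\mapsto\|v\|_{L^1}$ on the unit sphere of $V$, and nonzero multiples of rigid data are rigid. The Lusternik--Schnirelmann theorem states that an even $C^1$ function on the unit sphere of $\R^n$ has at least $n$ antipodal pairs of critical points~\cite[Chapter~8]{Rabinowitz}. This proves (b).

(c) If $n=2$ and the system is resonant, then $f=\rho\sin\omega(t-s)$ with $\rho>0$, and $\xi(f)=\frac4\pi\sin\omega(t-s)$. So $f$ is rigid.

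In general the set of rigid data is definable, by (iii). In view of (O1) it suffices to show that, if this set contains an open ball $\Omega$, then $n=2$ and the system is resonant. We may take $\Omega\subset\Vreg$. On $\Omega$ we have $\xi(f)=c(f)f$, where $c(f)=\|f\|_{L^1}/\|f\|^2>0$. Differentiation gives
\[
H(f)w=c(f)\,w+dc(f)[w]\,f\,,
\]
so $H(f)$ is injective on $f^\perp$ and $\rank H(f)\ge n-1\ge1$. In particular $N\ge1$, and~\eqref{hyp} holds on $\Omega$. By Lemma~\ref{lem:key}, the system is resonant and $\Omega\subset\Vsq$. Then $K_{t_j}=\pm K_{t_1}$ for all $j$, so $\rank H(f)=1$ by~\eqref{H}. Hence $n=2$.
\end{proof}

\subsection{Systems of order two}

In the plane we can describe the motion for every datum.

\begin{theorem}[Planar Systems]\label{thm:planar}
Let $n=2$, assume~\eqref{Kalman}, and let $f\ne0$.
\begin{enumerate}
\item[(a)] If $f$ is not rigid, then each switching time of $u_a$ is strictly monotone in $a$ for as long as it lies in $(0,T)$. The direction of motion is the same for all switching times and all $a\in(0,a_c)$.
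\item[(b)] Suppose that $A$ has the eigenvalues $-\sigma\pm i\nu$. There are constants $C$ and $\nu_0>0$, depending only on $\sigma$ and $T$, such that for $\nu\ge\nu_0$ and $0<a<a_c$ the real zeros of $v_a$ are those of $f$ translated by at most $C/\nu^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\gamma(a)$ and $\alpha(t)$ be continuous polar angles of $v_a$ and $K_t$ in the Euclidean plane $V$. By Lemma~\ref{lem:V}(a), $\alpha'$ never vanishes. Suppose that $\gamma(a)=\gamma(a')$ with $a\ne a'$. Then $v_{a'}=cv_a$ with $c>0$, and~\eqref{gap} gives $(a'-a)\,\xi(v_a)=(1-c)\,v_a$. So $\xi(v_a)$ is a multiple of $v_a$, necessarily a positive one. Then $f$ is a positive multiple of $v_a$ as well, and $f$ is rigid by Theorem~\ref{thm:rigid}(a). Hence, if $f$ is not rigid, $\gamma$ is injective and therefore strictly monotone. The switching times are the solutions $t\in(0,T)$ of $\alpha(t)=\gamma(a)+\pi/2+k\pi$, $k\in\Z$, and (a) follows.

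(b) Write $v_a=\rho\,y$ with $\rho>0$, where $y(t):=e^{\sigma t}\sin\nu(t-s)$. Put $z(t):=e^{\sigma t}\cos\nu(t-s)$ and $I_k:=\int_0^Te^{k\sigma t}\,dt$. If $g$ is a bounded measurable periodic function with mean $\bar g$, then one integration by parts gives $\int_0^Te^{k\sigma t}g(\nu(t-s))\,dt=\bar g\,I_k+O(1/\nu)$, uniformly in $s$. Thus, up to errors $O(1/\nu)$,
\[
\|y\|^2=\|z\|^2=\frac{I_2}2\,,\qquad \ip{y}{z}=0\,,\qquad \ip{\sgn y}{y}=\frac{2I_1}\pi\,,\qquad\ip{\sgn y}{z}=0\,.
\]
Solving the normal equations, we obtain $\xi(v_a)=py+qz$ with $p=4I_1/(\pi I_2)+O(1/\nu)$ and $q=O(1/\nu)$. By~\eqref{gap}, $f=(\rho+ap)\,y+aq\,z$. For large $\nu$ this is a positive multiple of $e^{\sigma t}\sin(\nu(t-s)+\phi)$, where
\[
|\phi|\le\frac{a|q|}{\rho+ap}\le\frac{|q|}{p}=O(1/\nu)\,.
\]
The zero sets of $f$ and $v_a$ differ by a translation of length $|\phi|/\nu$.
\end{proof}

\section{Examples}\label{sec:examples}

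The decimals in this section are rounded values obtained from the displayed formulas. None of the preceding proofs depends on them.

\subsection{Double integrator}\label{sec:DI}

Let $T=1$. The space $V$ consists of the affine functions. For $v(t)=t-s$ with $0<s<1$, a direct computation gives
\[
\xi(v)(s)=\tfrac12\,c\,(1-3c^2)\,,\qquad c:=2s-1\,.
\]
There is only one zero, so $K_s$ is an eigenvector of $H$ with a positive eigenvalue. By~\eqref{velocity}, the derivative of the switching time has the sign of $c\,(1-3c^2)$. The switching time is therefore stationary exactly when it is $1/2$, the case found in~\cite[Theorem~2]{BCKM}, or one of the two Gauss points $1/2\pm\sqrt3/6$. Otherwise it moves towards the nearer Gauss point as $a$ increases.

For $x_0=(0,1)$ and $x_f=(0,0)$, as in~\cite{BKM}, the datum is $f(t)=6t-4$. Formula~\eqref{velocity} gives the switching time $2/3+a/54+O(a^2)$. At $a=0.1$ the first two terms give $0.66852$, which agrees to these digits with~\cite[Table~1]{BCKM}.

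\subsection{Damped oscillator}

The example in~\cite[Section~5.2]{BKM} is $\ddot x_1+4\dot x_1+400\,x_1=u$, with $T=1$, $x_0=(0,1)$ and $x_f=(0,0)$. Here $\sigma=2$ and $\nu=\sqrt{396}$. Since $x_0=b$, the datum is $f=-K_0$. Write $v_a$ as a negative multiple of $e^{2t}\cos(\nu t-\phi)$, with zeros $t_j=(\phi+\pi/2+j\pi)/\nu$. The function $e^{2t}\sin\nu t$ vanishes at $0$, so it is orthogonal to $f$ and hence to $u_c$. Its orthogonality to $f$ determines the phase $\phi_0$ in the limit $a\downarrow0$:
\[
\tan\phi_0=-\frac{\int_0^1e^{4t}\sin2\nu t\,dt}{\int_0^1e^{4t}(1-\cos2\nu t)\,dt}\,,\qquad\phi_0\approx-0.0673\,.
\]
Its orthogonality to $u_c$ determines the phase $\phi_c$ in the limit $a\uparrow a_c$:
\[
2\,(2\cos\phi_c+\nu\sin\phi_c)\sum_{j=0}^5e^{2t_j}+\nu+e^2\,(2\sin\nu-\nu\cos\nu)=0\,,\qquad\phi_c\approx-0.0432\,.
\]
The condition $\ip{u_c}{e^{2t}\cos\nu t}=-1$ then gives $a_c\approx0.4754$, in agreement with the value $0.475$ computed in~\cite{BKM}. As $\phi_0\ne\phi_c$, the datum is not rigid. By Theorem~\ref{thm:planar}(a), all six switching times increase strictly with $a$. Over the whole range $0<a<a_c$ each of them moves by
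\[
(\phi_c-\phi_0)/\nu\approx1.2\times10^{-3}.
\]
This is less than three steps of a grid with $2000$ nodes, which explains why the motion was not visible in~\cite{BKM}.

\subsection{A resonant system of order four}

The natural frequencies of a uniform string with one end fixed and one end free are in the ratio $1:3:5:\cdots$. Its controllable truncations to the lowest modes are therefore resonant when $T$ is a multiple of half the fundamental period. Take the frequencies $1$ and $3$, $T=\pi$, and $f(t)=\sin(t-s)$ with $0<s<\pi$. By~\eqref{gap} and~\eqref{square},
\[
v_a(t)=\Big(1-\frac{8a}\pi+\frac{16a}{3\pi}\sin^2(t-s)\Big)\sin(t-s)\qquad\mbox{for } 0<a<\frac\pi8\,.
\]
The only switching time in this range is $s$. The datum is not rigid, because $\xi(f)$ contains the third harmonic. So stationarity over an interval of bounds, as in Theorem~\ref{thm:main}(b), is strictly weaker than rigidity.

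\subsection{Triple integrator}

In the machine tool example of~\cite[Section~5.3]{BKM}, tightening the bound reduces the number of switchings. It can also increase that number. Take the triple integrator with the time interval shifted to $[-1,1]$, so that $V$ consists of the polynomials of degree at most two. Let $v(t):=(t-\frac9{10})(t-1)$. Since $K(s,1)=\frac12+\frac32s+\frac54(3s^2-1)$,
\[
\xi(v)(1)=1-2\int_{9/10}^1K(s,1)\,ds=\frac3{16}>0\,.
\]
For a small fixed $a^*>0$, the datum $f:=v+a^*\xi(v)$ is thus positive at $\pm1$ and negative at $19/20$. By Lemma~\ref{lem:gap}, $u_{a^*}=a^*\sgn v$ has one switching, whereas $u_a$ has two for all sufficiently small $a$.

\section{Conclusion}\label{sec:conclusion}

For controllable, time-invariant, single-input systems with both end states specified, we have determined when a switching time of the best approximation control can be constant over an interval of bounds. Outside a null set of end states this requires the resonance~\eqref{resonant}, and the control is then a square wave. Clipping the critically feasible control gives the best approximation for a set of end states of positive measure only in the case of a single undamped oscillator over a whole number of half-periods.

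The setting of~\cite{BKM} also allows several inputs, time-varying coefficients and general affine boundary conditions, and our classification does not cover these. With time-varying coefficients or general boundary conditions, the space of switching functions need not be invariant under differentiation. With several inputs, the form~\eqref{S} can have rank greater than two, and the factorization used in Case~(I) of Lemma~\ref{lem:key} is lost. It would be of interest to find the analogue of~\eqref{resonant} in these cases, and to bound explicitly the number of intervals in Theorem~\ref{thm:main}.

\end{document}
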